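# On Sum-of-Squares Bounds for the Condition Number of Random Linear Programming Problems

Claude

*Autonomous unpublished manuscript*

**Summary.** Let $A$ be an $n\times m$ matrix with independent standard Gaussian entries, with $n$ at most a power of $m$. When $n/m$ is large, the system $Ax\le 0,\ x\ne0$ is with high probability infeasible, and its condition number satisfies $\mathcal C(A)=\mathcal O(\sqrt{m/\ln(n/m)})$. We study which upper bounds on $\mathcal C(A)$ can be certified, for the matrix at hand, by sums of squares of fixed degree. The following statements hold with probability tending to one.

For $n\le m^{3/2-\varepsilon}$ every such bound is at least $m^{1/2+c}$, where $c>0$ depends on $\varepsilon$ and the degree. For $m^{k-1/2+\varepsilon}\le n\le m^{k+1/2-\varepsilon}$, $k\ge2$, and any sufficiently large fixed degree, the best bound is $(1+o(1))\sqrt m/\zeta_k$, where $\zeta_k$ is the largest zero of the $k$th Hermite polynomial. The lower bounds follow from a general result on random systems of inequalities, proved by a martingale argument for the Schur complements of a moment matrix.

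*Mathematics Subject Classification (2020):* 65F35, 90C22, 60B20, 68Q17

## 1 Introduction

### 1.1 The condition of a linear conic system

Let $A$ be a real $n\times m$ matrix with nonzero rows $a_1,\dots,a_n$, and consider the system

$$Ax\le0,\quad x\neq0. \tag{1}$$

Put $\bar a_t=a_t/\|a_t\|$ and

$$D(A)=\min_{x\in S^{m-1}}\max_{t\le n}\langle\bar a_t,x\rangle,\qquad \mathcal C(A)=\frac1{|D(A)|}.$$

The system is infeasible exactly when $D(A)>0$. The number $|D(A)|$ is the size of the smallest relative perturbation of the rows that makes (1) ill-posed [Cheung and Cucker 2001]. Accordingly, $\ln\mathcal C(A)$ enters the bounds on the precision and the number of iterations needed to decide (1).

Call $A$ *Gaussian* if its entries are independent $N(0,1)$ variables. For such matrices, with $n$ sufficiently larger than $m$, Cucker and Wschebor [2003] bounded $\mathbf E\ln\mathcal C(A)$ by $\max\{\ln m,\ln\ln n\}+\mathcal O(1)$. The dependence on $n$ was later removed.

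**Theorem 1 ([Bürgisser, Cucker, and Lotz 2010])** *If $A$ is Gaussian and $n>m\ge2$, then $\mathbf E\ln\mathcal C(A)\le2\ln m+3.31$.* □

### 1.2 Certifying condition

Cucker and Wschebor motivate averaging by two drawbacks of condition numbers: they are unbounded, and the condition of a given input is unknown. Theorem 1 deals with the first. It does not supply a proof that the matrix in front of us is well conditioned, and this is the question we take up.

For infeasible $A$, the number $\mathcal C(A)$ is the largest norm of a point of the polytope $\{x:\langle\bar a_t,x\rangle\le1\text{ for all }t\}$. Norm maximization over polytopes has no polynomial-time constant-factor approximation unless P = NP [Brieden 2002]. One may still hope that a typical matrix has a short certificate of good condition.

The standard source of such certificates is the sum-of-squares hierarchy [Lasserre 2001; Parrilo 2003]. Let $\mathcal P_s$ be the space of functions on $S^{m-1}$ given by polynomials of degree at most $s$, and let $\mathcal P_{-1}=\{0\}$. A *refutation of order $d$* of the inequalities $g_1\ge0,\dots,g_n\ge0$ is an identity

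$$-1=\sum_{|S|\le d}\sigma_S\prod_{t\in S}g_t\qquad\text{on }S^{m-1},$$

where each $\sigma_S$ is a sum of squares of elements of $\mathcal P_d$. A *pseudo-solution of order $d$* is a linear functional $L$ on the polynomial functions on $S^{m-1}$ such that $L(1)=1$ and

$$L\Big(f^2\prod_{t\in S}g_t\Big)\ge0\qquad\text{for all }f\in\mathcal P_d,\ |S|\le d. \tag{2}$$

A pseudo-solution excludes every refutation of the same order. For fixed $d$ and linear $g_t$, (2) is a semidefinite feasibility problem of polynomial size.

Let $D_d(A)$ be the infimum of those $\delta$ for which the inequalities $\langle\bar a_t,x\rangle\le\delta$, $t\le n$, have a pseudo-solution of order $d$. Then $D_1(A)\le D_2(A)\le\dots\le D(A)$. Put $\mathcal C_d(A)=1/D_d(A)$ if $D_d(A)>0$, and $\mathcal C_d(A)=\infty$ otherwise. Thus $\mathcal C(A)\le\mathcal C_d(A)$, and no refutation of order $d$ proves a better bound.

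### 1.3 Sums of squares on random data

For sparse random constraint satisfaction problems, the number of constraints needed for refutation is governed by the degree of independence that the predicate can support [Kothari, Mori, O'Donnell, and Witmer 2017]. The Gaussian counterpart of this degree is the number of Gaussian moments that a distribution on the line can match. Its role in the statistical query model was established in [Diakonikolas, Kane, and Stewart 2017].

Two sum-of-squares lower bounds are closest to ours. Ghosh, Jeronimo, Jones, Potechin, and Rajendran [2020] treat the equations $\langle a_t,x\rangle^2=1$ on the normalized hypercube for $n\le m^{3/2-\varepsilon}$, and conjecture that the right exponent is $2$. Diakonikolas, Karmalkar, Pang, and Potechin [2024] reach the exponent predicted by moment matching, for a formulation that constrains averages over the rows. Both works allow the degree to grow with $m$, and both rely on the combinatorics of graph matrices.

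For the condition number one needs the predicted exponent together with a separate inequality for every row. We obtain this for each fixed degree by a different method.

### 1.4 The main result

Throughout, $Y$ is an $N(0,1)$ variable and $H_j$ is the monic orthogonal (Hermite) polynomial of degree $j$ for its law. Let $\zeta_k$ be the largest zero of $H_k$, so that

$$\zeta_1=0,\qquad\zeta_2=1,\qquad\zeta_3=\sqrt3,\qquad\zeta_4=\sqrt{3+\sqrt6}.$$

**Main Theorem** *Fix integers $k,d\ge1$ and $\varepsilon>0$. There is $c>0$ such that, for an $n\times m$ Gaussian matrix $A$, the following hold with probability tending to one as $m\to\infty$.*

(i) *If $n\le m^{k+1/2-\varepsilon}$, then $\sqrt m\,D_d(A)\le\zeta_k+m^{-c}$.*

(ii) *If $k\ge2$, $d\ge2k-2$ and $m^{k-1/2+\varepsilon}\le n\le m^{\mathcal O(1)}$, then $\sqrt m\,D_d(A)\ge\zeta_k-m^{-c}$.*

*Remark 1* For $n=\lfloor m^\alpha\rfloor$ and large fixed $d$, the limit of $\sqrt m/\mathcal C_d(A)$ is therefore a step function of $\alpha$. It equals $0$ on $[1,\frac32)$, $1$ on $(\frac32,\frac52)$, $\sqrt3$ on $(\frac52,\frac72)$, and so on.

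We do not treat half-integer $\alpha$ or growing $d$, and we do not determine the best $c$ for $k=1$. The lower bounds concern this hierarchy, not arbitrary algorithms.

**Corollary 1** *There is a constant $C_0$ with the following property. Fix $d$ and let $C_0m\le n\le m^{\mathcal O(1)}$. With probability tending to one, (1) is infeasible and $\mathcal C(A)\le2\sqrt{m/\ln(n/m)}$. The ratio $\mathcal C_d(A)/\mathcal C(A)$ tends to infinity in probability, and it does so at least as fast as a positive power of $m$ if $n\le m^{3/2-\varepsilon}$.*

*Proof.* By the $\varepsilon$-net theorem [Haussler and Welzl 1987], with probability tending to one the rows meet every halfspace of Gaussian measure at least $C(m/n)\ln(n/m)$, where $C$ is absolute. For large $C_0$ this includes all halfspaces $\{a:\langle a,x\rangle\ge\sqrt{\ln(n/m)}\}$ with $\|x\|=1$. Also $\max_t\|a_t\|\le2\sqrt m$ with probability tending to one. This gives the first assertion.

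For the others, use (i) with $k=1$ when $n\le m^{3/2-\varepsilon}$, and with a large $k$ when $n\ge m^{5/4}$. □

Section 2 collects tools. Section 3 proves the Main Theorem, assuming two propositions whose proofs occupy Section 5. Section 4 treats other random systems and Renegar's condition number.

## 2 Main tools

### 2.1 Probabilistic estimates

All degrees are fixed while $m\to\infty$, and all dimensions, including $n$, are at most a power of $m$. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $\mathcal O(m^{-K})$ for every $K$. These estimates will be uniform, so polynomially many such events may be intersected.

We write $\kappa=m^\beta$, where $\beta>0$ is fixed and sufficiently small. The notation $X\lesssim X'$ means that $X\le\kappa^CX'$ for large $m$, with $C$ independent of $\beta$. A bound of this kind proved for every small $\beta$ also holds with $C=1$.

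By Gaussian hypercontractivity, the $L^p$ norms of a polynomial of bounded degree in Gaussian variables are comparable for $1\le p<\infty$. Hence such a polynomial is w.o.p. at most $\kappa$ times its $L^1$ norm.

For a word $\gamma=(\gamma_1,\dots,\gamma_j)$ of coordinate indices, write $x^\gamma=x_{\gamma_1}\cdots x_{\gamma_j}$. For a standard Gaussian vector $a$ with coordinates $a(l)$, the Wick monomial is $[a^\gamma]=\prod_lH_{n_l}(a(l))$, where $n_l$ counts the occurrences of $l$ in $\gamma$. For $\|x\|=1$,

$$H_j(\langle a,x\rangle)=\sum_{|\gamma|=j}[a^\gamma]x^\gamma,\qquad a(l)[a^\gamma]=[a^{l\gamma}]+\sum_{u:\,\gamma_u=l}[a^{\gamma\setminus u}], \tag{3}$$

where $\gamma\setminus u$ omits position $u$. The norm of a family $(f_\alpha)$ always means $(\sum_\alpha\|f_\alpha\|^2)^{1/2}$.

The next lemma is the iterated noncommutative Khintchine inequality [Haagerup and Pisier 1993]; see also [Bandeira, Lucca, Nizić-Nikolac, and van Handel 2025].

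**Lemma 1** *Let $X_\gamma$, $|\gamma|=j$, be bilinear forms on a pair of Euclidean spaces. Suppose that for every splitting of the $j$ positions into two groups, written $\gamma=(\alpha,\alpha')$, and for all families $(f_\alpha)$, $(g_{\alpha'})$,*

$$\Big|\sum_\gamma X_\gamma(f_\alpha,g_{\alpha'})\Big|\le b\,\|(f_\alpha)\|\,\|(g_{\alpha'})\|.$$

*Then w.o.p. $\|\sum_\gamma[a^\gamma]X_\gamma\|\le\kappa b$.*

We express the hypothesis by saying that the *flattenings* of $X$ are bounded by $b$.

*Proof.* Write $a=j^{-1/2}(b_1+\dots+b_j)$ with independent standard Gaussian vectors $b_u$. Then $[a^\gamma]=j^{j/2}\,\mathbf E(b_1(\gamma_1)\cdots b_j(\gamma_j)\mid a)$. Apply Jensen's inequality, and then the Khintchine inequality in the Schatten $p$-norm once for each $b_u$. The $p$th moment of the norm is at most $C_{p,j}\,m^{\mathcal O(1)}b^p$, where the exponent of $m$ does not depend on $p$. Now use Markov's inequality with $p$ large. □

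The following is immediate from the matrix Freedman inequality [Tropp 2011].

**Lemma 2** *Let $X_1,\dots,X_n$ be adapted symmetric matrices with $\|X_t\|\le b$, $\|\mathbf E_{t-1}X_t\|\le b'$ and $\|\mathbf E_{t-1}X_t^2\|\le b''$. Then w.o.p. all their partial sums have norm at most $nb'+\kappa(b+\sqrt{nb''})$.* □

### 2.2 A norm on polynomials

Let $\sigma$ be the uniform probability measure on $S^{m-1}$, and let $\|\cdot\|_2$ be the norm of $L^2(\sigma)$. If $f=\sum f_j$ is the expansion of a polynomial in spherical harmonics, define

$$\|f\|^2=\sum_j\tau^{-2j}\|f_j\|_2^2,\qquad\tau=m^{-1/4}.$$

Bilinear forms on $\mathcal P_s$ are identified with operators by means of this Euclidean norm. Their operator norm is denoted by $\|\cdot\|_s$.

**Lemma 3** *For polynomials in $\mathcal P_s$,*

$$\|fg\|\le C_s\|f\|\|g\|,\qquad\Big\|\sum_{|\alpha|=j}x^\alpha f_\alpha\Big\|\le C_{s,j}\,\tau^j\|(f_\alpha)\|. \tag{4}$$

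*Proof.* If $f,g$ are harmonics of degrees $i,i'$, then $\|fg\|\le\tau^{-i-i'}\|fg\|_2$. Hypercontractivity for homogeneous polynomials gives $\|fg\|_2\le C_s\|f\|_2\|g\|_2$. The first inequality follows.

For the second it suffices to take $j=1$ and harmonics $f_1,\dots,f_m$ of one degree $i$. Then $\sum x_lf_l$ has components of degrees $i-1$ and $i+1$ only. By the Cauchy–Schwarz inequality, the first has squared $L^2$ norm at most $\sum\|f_l\|_2^2$.

If $g$ is a harmonic of degree $i+1$, the component of degree $i$ of $x_lg$ is $\partial_lg/(m+2i)$. Moreover $\sum_l\|\partial_lg\|_2^2=(i+1)(m+2i)\|g\|_2^2$. By duality, the second component has squared $L^2$ norm at most $(i+1)\tau^4\sum\|f_l\|_2^2$. After weighting, each component contributes at most $(i+1)\tau^2\sum\|f_l\|^2$. □

Since $\|\langle a,x\rangle\|=\tau^{-1}\|a\|/\sqrt m$, it follows that

$$\|q(\langle a,x\rangle)\|\lesssim\tau^{-R} \tag{5}$$

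both w.o.p. and in mean square, whenever $q$ has degree at most $R$ and coefficients at most $\kappa$ in absolute value.

## 3 Proof of the Main Theorem

### 3.1 Weights

Write $y_t=\langle a_t,x\rangle$. Expanding the products in (2) shows that a pseudo-solution remains one when nonnegative constants are added to the $g_t$. W.o.p. all the ratios $\|a_t\|/\sqrt m$ are within $m^{-1/3}$ of $1$. So, after decreasing $c$, it is enough to decide whether the system

$$y_t\le\delta,\qquad t=1,\dots,n, \tag{6}$$

has a pseudo-solution for $\delta=\zeta_k\pm m^{-c}$.

Fix $d$ and $R\ge2$. A *weight* is a univariate polynomial $w$ of degree at most $R$, possibly depending on $m$, whose coefficients are at most $m^{o(1)}$ in absolute value and which satisfies

$$\mathbf E\,w(Y)q(Y)^2\ge2\omega\,\mathbf E\,q(Y)^2\qquad(\deg q\le d)$$

for some $\omega=m^{-o(1)}$, $\omega\le1$. A weight may take negative values. It has *rank $r$*, where $2\le r\le R$, if $w-1$ is a linear combination of $H_r,\dots,H_R$.

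**Proposition 1** *Let $g$ be a polynomial of degree at most $R$ with bounded coefficients. Suppose that $w$ is a weight of rank $r$ and that $gw$ is a weight. If $n\le m^{r/2-\varepsilon}$, then w.o.p. the system $g(y_t)\ge0$, $t\le n$, has a pseudo-solution of order $d$.*

We prove this in §§3.2–3.5. Note that the hypothesis on $n$ reads $n\tau^{2r}\le m^{-\varepsilon}$.

### 3.2 The candidate

We use a form of pseudo-calibration [Barak et al. 2019]. Put $\phi=w-1$. Let $e_u$ be the $u$th elementary symmetric polynomial, and fix an integer $N$ with

$$m^{-\varepsilon(N-d)/2}\le\tau^{2dR+2R+2d+3}. \tag{7}$$

For $0\le t\le n$ define

$$M_{t,u}(f)=\int f\,e_u(\phi(y_1),\dots,\phi(y_t))\,d\sigma,\qquad L_t=\sum_{u=0}^NM_{t,u}.$$

Then $L_0$ is integration against $\sigma$, and

$$L_{t+1}(f)=L_t(f)+(L_t-M_{t,N})\big(f\phi(y_{t+1})\big). \tag{8}$$

The pseudo-solution will be $L_n/L_n(1)$.

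**Lemma 4** *For each $s$, w.o.p. $|M_{t,u}(f)|\le\kappa\,m^{-\varepsilon u/2}\|f\|$ for all $t\le n$, $u\le N$ and $f\in\mathcal P_s$.*

*Proof.* The squared norm of $M_{t,u}$ on $\mathcal P_s$ is $\sum_{j\le s}\tau^{2j}\sum_hM_{t,u}(h)^2$, where $h$ runs over an $L^2$-orthonormal basis of the harmonics of degree $j$.

Write $\phi=\sum_{j\ge r}c_jH_j$. The product of the values of the density of $M_{t,u}$ at $x$ and $x'$ has expectation $\binom tuK(x,x')^u$, where

$$K(x,x')=\sum_{j\ge r}j!\,c_j^2\langle x,x'\rangle^j.$$

In $L^2(\sigma\otimes\sigma)$, the function $K^u$ has norm at most $m^{-ru/2+o(1)}$, and $\sum_hh(x)h(x')$ has norm at most $m^{j/2}=\tau^{-2j}$. By the Cauchy–Schwarz inequality, the expected squared norm of $M_{t,u}$ is at most $m^{-\varepsilon u+o(1)}$. This squared norm is a polynomial of bounded degree in $A$, so hypercontractivity finishes the proof. □

### 3.3 Regular functionals

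For a linear functional $L$, let $\mathcal O_i$ be the space of polynomials $f$ such that $L(fg)=0$ for all $g\in\mathcal P_{i-1}$.

**Definition 1** *Let $s\ge v$. We call $L$ $(v,s,\kappa)$-regular if, for $0\le i\le v$,*

$$|L(fg)|\le\kappa\tau^{2i}\|f\|\|g\|\qquad(f\in\mathcal O_i\cap\mathcal P_s,\ g\in\mathcal P_s), \tag{9}$$

$$L(f^2)\ge\kappa^{-1}\tau^{2i}\|f\|^2\qquad(f\in\mathcal P_i). \tag{10}$$

The functional $L_0$ satisfies both conditions with $\kappa=1$.

If $L$ is regular and $i\le v+1$, each class $f+\mathcal P_{i-1}$ contains exactly one element $P_if$ of $\mathcal O_i$. The forms

$$G_i(f,g)=L(P_if\cdot P_ig)=L(P_if\cdot g)$$

are the successive Schur complements of the moment matrix of $L$.

**Lemma 5** *If $L$ is $(v,s,\kappa)$-regular and $i\le v+1$, then $\|P_if\|\lesssim\|f\|$ on $\mathcal P_s$, and $\|G_i\|_s\lesssim\tau^{2\min(i,v)}$.*

*Proof.* The map $P_0$ is the identity. For $i\le v$, the polynomial $u=P_if-P_{i+1}f$ lies in $\mathcal P_i$ and satisfies $L(u^2)=L(uP_if)$. By (9) and (10), $\|u\|\le\kappa^2\|P_if\|$. This proves the first bound by induction. The second then follows from (9). □

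Conversely, $\|G_i\|_s\le\kappa\tau^{2i}$ implies (9) for that $i$.

The next proposition describes the effect of one new row. It is proved in Section 5.

**Proposition 2** *Let $v\le d$ and $s\ge v$. Let $L$ be $(v,s+R,\kappa)$-regular, and let $M$ be a functional with*

$$|M(f)|\le\tau^{2R+2d+2}\|f\|\qquad(f\in\mathcal P_{2s+R}). \tag{11}$$

*Let $w=1+\phi$ be any weight, $a$ a standard Gaussian vector, and $y=\langle a,x\rangle$. Put $L'(f)=L(f)+(L-M)(f\phi(y))$, and denote its Schur complements by $G_i'$. There is an event $\Omega$ of overwhelming probability on which*

(a) *$L'(f^2)\ge\omega L(f^2)$ for all $f\in\mathcal P_v$;*

(b) *$\|G_i'-G_i\|_s\lesssim\tau^{2i}$ for $i\le v$.*

*If $w$ has rank $r$, then (b) holds for $i=v+1$ as well. In that case let $i\le v+1$, let $X=\mathbb I_\Omega(G_i'-G_i)$ on $\mathcal P_s$, and put $\Gamma=\tau^{2i}+\|G_i\|_{s+R}$. Then*

(c) *$\|\mathbf EX\|\lesssim\tau^{2r}\Gamma$ and $\|\mathbf EX^2\|\lesssim\tau^{2r}\Gamma^2$.*

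Thus one row may change a Schur complement by an amount comparable to its size, but the mean and variance of the change are small.

### 3.4 Adding the rows one at a time

**Proposition 3** *For every $s\ge d$ and $\beta>0$, w.o.p. all of $L_0,\dots,L_n$ are $(d,s,\kappa)$-regular.*

*Proof.* Let $(\mathrm U_v)$ be the assertion that, for every $s$ and $\beta$, w.o.p. all the $L_t$ satisfy (9) with $i=v$. Let $(\mathrm L_v)$ be the same assertion for (10). We prove them in the order $\mathrm U_0,\mathrm L_0,\mathrm U_1,\dots,\mathrm L_d$.

Lemmas 3 and 4 give $(\mathrm U_0)$. By Lemma 4 and (7), for each $s$, w.o.p. every $M_{t,N}$ satisfies (11).

*Proof of $(\mathrm L_v)$.* Let $G_{v,t}$ be the form $G_v$ associated with $L_t$. Let $Q_t$ be the restriction of $\tau^{-2v}G_{v,t}$ to the harmonics of degree $v$, so that $Q_0=I$. For such a harmonic $h$,

$$G_{v,t}(h,h)=\min\{L_t((h+u)^2):u\in\mathcal P_{v-1}\}. \tag{12}$$

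Let $\mathcal E_t$ be the event that, in each of the first $t$ steps (8), the hypotheses of Proposition 2 hold with $s=v$ and the event $\Omega$ occurs.

Condition on the first $t$ rows, and suppose that the hypotheses hold for the next step. By (10) and (12), $Q_t\succeq\kappa^{-1}I$. Define

$$Z=\mathbb I_\Omega\,Q_t^{-1/2}(Q_{t+1}-Q_t)Q_t^{-1/2}.$$

By (a) and (12), $I+Z\succeq\omega I$. By (c) and Lemma 5, both $\|\mathbf EZ\|$ and $\|\mathbf EZ^2\|$ are $\lesssim\tau^{2r}$.

The inequality of Lieb and Thirring [1976] states that $\operatorname{tr}(UVU)^p\le\operatorname{tr}(U^{2p}V^p)$ for positive definite $U,V$ and $p\ge1$. Together with Taylor's formula it gives

$$\mathbb I_\Omega\operatorname{tr}Q_{t+1}^{-p}\le\operatorname{tr}\big(Q_t^{-p}(I+Z)^{-p}\big)\le\operatorname{tr}\big(Q_t^{-p}(I-pZ+p^2\omega^{-p-2}Z^2)\big).$$

Consequently,

$$\mathbf E\big(\mathbb I_{\mathcal E_t}\operatorname{tr}Q_t^{-p}\big)\le m^v\big(1+\kappa^Cp^2\omega^{-p-2}\tau^{2r}\big)^n,$$

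where $C$ depends on neither $p$ nor $\beta$. Take $\beta$ so small that $\kappa^C\le m^{\varepsilon/2}$. For each fixed $p$, the right-hand side is then at most $2m^v$ for large $m$. By Markov's inequality with $p$ arbitrarily large, w.o.p. the event $\mathcal E_t$ implies $Q_t\succeq\kappa^{-1/2}I$.

This last bound restores (10). That is clear for $v=0$. For $v\ge1$, the earlier assertions let us assume that $L_t$ is $(v-1,v,\kappa_1)$-regular, with $\kappa_1=m^{\beta_1}$ and $\beta_1$ as small as we like. Write $f\in\mathcal P_v$ as $P_vh+u$, with $h$ a harmonic of degree $v$ and $u\in\mathcal P_{v-1}$. Then

$$L_t(f^2)\ge\kappa^{-1/2}\tau^{2v}\|h\|^2+\kappa_1^{-1}\tau^{2v-2}\|u\|^2,\qquad\|f\|\le\kappa_1^C\|h\|+\|u\|.$$

For $\beta_1$ small compared with $\beta$, this gives (10) with $i=v$.

Hence, on one event of overwhelming probability, $\mathcal E_t$ implies that $L_t$ is $(v,v+R,\kappa)$-regular, and then that $\mathcal E_{t+1}$ holds. Induction on $t$ proves $(\mathrm L_v)$.

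*Proof of $(\mathrm U_{v+1})$, for $v<d$.* Put $i=v+1$. Call $\theta\ge0$ *valid* if, for every $s$ and $\beta$, w.o.p.

$$\max_t\|G_{i,t}\|_s\le\kappa\,m^\theta\tau^{2i}. \tag{13}$$

By Lemma 5, $\theta=1/2$ is valid. We show that if $\theta$ is valid, then so is $\max\{0,\theta-\varepsilon/2\}$.

Fix $s$. Let $X_{t+1}=\mathbb I_\Omega(G_{i,t+1}-G_{i,t})$ on $\mathcal P_s$ if the hypotheses of Proposition 2 hold at time $t$ and $\|G_{i,t}\|_{s+R}\le\kappa m^\theta\tau^{2i}$. Otherwise let $X_{t+1}=0$. W.o.p. these matrices are the actual increments of $G_{i,t}$. By (b) and (c),

$$\|X_t\|\lesssim\tau^{2i},\qquad n\|\mathbf E_{t-1}X_t\|\lesssim m^{\theta-\varepsilon}\tau^{2i},\qquad n\|\mathbf E_{t-1}X_t^2\|\lesssim m^{2\theta-\varepsilon}\tau^{4i}.$$

Since $\|G_{i,0}\|_s\le\tau^{2i}$, Lemma 2 gives $\max_t\|G_{i,t}\|_s\lesssim(1+m^{\theta-\varepsilon/2})\tau^{2i}$ w.o.p., as claimed. After finitely many repetitions, $\theta=0$ is valid. This is $(\mathrm U_{v+1})$. □

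### 3.5 Proof of Proposition 1

Fix $S$ with $|S|\le d$. Let $L^S$ and $M_u^S$ be defined as $L_n$ and $M_{n,u}$, but using only the rows outside $S$. Proposition 3 applies to $L^S$.

Now apply Proposition 2 successively to the rows in $S$, with $v=d$, with $M=0$, and with the weight $gw$. By (a), (b) and Lemma 5, each application preserves regularity, at the cost of lowering $s$ by $R$ and replacing $\kappa$ by $\kappa^C$. Since $s$ and $\beta$ are arbitrary, w.o.p.

$$L^S\Big(f^2\prod_{t\in S}g(y_t)w(y_t)\Big)\ge\kappa^{-1}\tau^{2d}\|f\|^2\qquad(f\in\mathcal P_d). \tag{14}$$

By the definition of $L_n$, the left-hand side equals $L_n(f^2\prod_{t\in S}g(y_t))$ plus

$$\sum_{S'\subseteq S}\ \sum_{u=N-|S'|+1}^NM_u^S\Big(f^2\prod_{t\in S}g(y_t)\prod_{t\in S'}\phi(y_t)\Big).$$

By Lemma 4, (4), (5) and (7), this sum is w.o.p. $\lesssim\tau^{2d+2}\|f\|^2$ in absolute value. That is smaller than the right-hand side of (14).

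There are polynomially many sets $S$, so w.o.p. $L_n$ satisfies (2). The case $S=\emptyset$, $f=1$ shows that $L_n(1)>0$. □

### 3.6 Assembling the proof

*Proof of part (i).* We may assume that $d\ge k$ and $n=\lfloor m^{k+1/2-\varepsilon}\rfloor$. First let $\delta=\zeta_k+m^{-c_m}$, where $c_m$ is any positive sequence tending to zero.

We construct numbers $\mu_0,\dots,\mu_{2d+1}$, starting with $\mu_j=\mathbf E(\delta-Y)^j$ for $j\le2k$. Consider the Hankel matrices

$$K_{2e}=(\mu_{u+u'})_{0\le u,u'\le e},\qquad K_{2e+1}=(\mu_{u+u'+1})_{0\le u,u'\le e}.$$

The least eigenvalue of $K_{2k}$ is bounded below by a positive constant. Gauss quadrature with $k$ nodes gives $\mathbf E\,Yq(Y)^2\le\zeta_k\mathbf E\,q(Y)^2$ for $\deg q<k$. Hence the least eigenvalue of $K_{2k-1}$ is at least $m^{-o(1)}$.

For $j>2k$, the number $\mu_j$ occurs in $K_j$ only as the last diagonal entry, and the leading block of $K_j$ is $K_{j-2}$. Choose $\mu_j$ so that the Schur complement of this block is $1$. By induction, $K_{2d}$ and $K_{2d+1}$ are positive definite, and they and their inverses have entries at most $m^{o(1)}$ in absolute value.

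Let $w$ be the polynomial of degree at most $2d+1$ with $\mathbf E\,w(Y)(\delta-Y)^j=\mu_j$ for $j\le2d+1$. With $R=2d+2$, both $w$ and $(\delta-y)w$ are weights, and $w$ has rank $2k+1$. By Proposition 1, w.o.p. (6) has a pseudo-solution.

It follows that, for some fixed $c>0$, (6) with $\delta=\zeta_k+m^{-c}$ has a pseudo-solution with probability at least $1-1/m$ for all large $m$. Otherwise there would be $m_1<m_2<\cdots$ such that this fails for $m=m_j$ and $c=1/j$. Taking $c_m=1/j$ for $m_j\le m<m_{j+1}$ would contradict what we have just proved. □

For part (ii) we use the following result, also proved in Section 5.

**Proposition 4** *Let $q$ be a fixed polynomial of degree $\ell\ge1$, and let $m^{\ell+1/2+\varepsilon}\le n\le m^{\mathcal O(1)}$. Let $\mathcal L$ be the set of functionals with $L(1)=1$ and $L(f^2)\ge0$ for $f\in\mathcal P_{2\ell}$. For $F(y)=q(y)^2$ and for $F(y)=yq(y)^2$,*

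$$\mathbf E\sup_{L\in\mathcal L}\Big|\frac1n\sum_{t=1}^nL(F(y_t))-\mathbf EF(Y)\Big|\le m^{-\varepsilon/2+o(1)}.$$

*Proof of part (ii).* Take $q(y)=H_k(y)/(y-\zeta_k)$, the test polynomial familiar from bounds on the covering radius of designs [Fazekas and Levenshtein 1995]. Its degree is $\ell=k-1$, and $\mathbf E(\zeta_k-Y)q(Y)^2=0$ by orthogonality.

Let $c=\min\{\varepsilon,1\}/5$ and $\delta=\zeta_k-m^{-c}$. By Proposition 4 and Markov's inequality, with probability tending to one every $L\in\mathcal L$ satisfies

$$\frac1n\sum_tL\big((\delta-y_t)q(y_t)^2\big)=-m^{-c}\,\mathbf E\,q(Y)^2+\mathcal O(m^{-2c})<0.$$

So (6) has no pseudo-solution of order $d\ge2\ell$. □

## 4 Some consequences

### 4.1 Other random systems of inequalities

Proposition 1 is not tied to halfspaces.

**Theorem 2** *Fix a nonzero polynomial $g$, integers $r\ge2$ and $d\ge1$, and $\varepsilon>0$. Let $\nu$ be a probability measure with finite moments, whose support is infinite and contained in $\{g\ge0\}$. Suppose that its moments of order less than $r$ agree with those of $N(0,1)$. If $A$ is Gaussian and $n\le m^{r/2-\varepsilon}$, then w.o.p. the system*

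$$g(\langle a_t,x\rangle)\ge0\quad(t\le n),\qquad\|x\|=1,$$

*has no refutation of order $d$.*

*Proof.* Let $w$ be the polynomial of degree at most $J=2d+\deg g+r$ with $\mathbf E\,w(Y)Y^j=\int y^j\,d\nu$ for $j\le J$. Since the support is infinite, $\int q^2\,d\nu$ and $\int gq^2\,d\nu$ are positive for $q\ne0$. Thus, with $R=J+\deg g$, both $w$ and $gw$ are weights, and $w$ has rank $r$. Apply Proposition 1. □

For example, fix $\eta\in(0,1)$ and take $g(y)=\eta^2-(y^2-1)^2$. Let $\nu$ be the symmetric law under which $y^2$ is uniform on $[1-\eta,1+\eta]$. Then we may take $r=4$. Hence the inequalities $|\langle a_t,x\rangle^2-1|\le\eta$ have w.o.p. no refutation of a given order when $n\le m^{2-\varepsilon}$.

This is the exponent conjectured in [Ghosh et al. 2020]. We obtain it on the sphere, for fixed degree and with an arbitrarily small tolerance, so we do not settle their conjecture as stated.

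### 4.2 Renegar's condition number

For infeasible $A$, the distance in operator norm to the feasible matrices is $\rho(A)=\min_{\|x\|=1}\|(Ax)_+\|$. Renegar's condition number is $C_R(A)=\|A\|/\rho(A)$ [Renegar 1995]. A bound $\rho(A)>\rho$ is certified by refuting

$$Ax\le u,\qquad\|u\|^2\le\rho^2,\qquad\|x\|=1 \tag{15}$$

in the variables $(x,u)$.

**Corollary 2** *Let $C_0m\le n\le m^{3/2-\varepsilon}$, with $C_0$ a large constant, and fix a degree. There is $c>0$ such that, with probability tending to one, $C_R(A)\le10$ while no refutation of (15) of that degree certifies $C_R(A)\le m^c$.*

*Proof.* By uniform convergence over halfspaces, with probability tending to one every unit $x$ has $\langle a_t,x\rangle\ge1$ for at least $n/10$ rows. Also $\sqrt n/2\le\|A\|\le3\sqrt n$. Hence $C_R(A)\le3\sqrt{10}<10$.

A certificate for $C_R(A)\le m^c$ would refute (15) with $\rho\ge m^{-c}\sqrt n/2$. Substituting $u_t=m^{-c}/2$ would give a refutation of (6) with $\delta=m^{-c}/2$. For small $c$ this contradicts the proof of part (i) with $k=1$. □

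## 5 Proof of Propositions 2 and 4

In §§5.1–5.3 the hypotheses of Proposition 2 are in force.

### 5.1 Bounds for flattenings

**Lemma 6** *Let $f_\alpha\in\mathcal O_i$ and $g_{\alpha'}\in\mathcal O_{i'}$ be indexed by words of lengths $j'$ and $j''$, and have degrees at most $s+R-j'$ and $s+R-j''$. If $i+i'\le2v+j'+j''$, then*

$$\Big|\sum_{\alpha,\alpha'}L\big(x^\alpha f_\alpha\,x^{\alpha'}g_{\alpha'}\big)\Big|\lesssim\tau^{i+i'}\|(f_\alpha)\|\,\|(g_{\alpha'})\|.$$

*Proof.* Multiplication by a coordinate maps $\mathcal O_u$ into $\mathcal O_{u-1}$ for $u\ge1$. So one of the sums $\sum x^\alpha f_\alpha$ and $\sum x^{\alpha'}g_{\alpha'}$ lies in $\mathcal O_u$, where

$$u=\min\{v,\max\{i-j',\,i'-j'',\,0\}\}.$$

By (9) and (4), the bound holds with $\tau^{2u+j'+j''}$ in place of $\tau^{i+i'}$. Finally, $2u+j'+j''\ge i+i'$. □

By (3) and Lemma 1, if $j\le R$ and $i+i'\le2v+j$, then w.o.p.

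$$|L(fgH_j(y))|\lesssim\tau^{i+i'}\|f\|\|g\|\qquad(f\in\mathcal O_i\cap\mathcal P_s,\ g\in\mathcal O_{i'}\cap\mathcal P_s). \tag{16}$$

Give $\mathcal P_v$ the inner product $L(fg)$, with norm $|f|$. It is then the orthogonal sum of the spaces $\mathcal H_i=\mathcal P_i\cap\mathcal O_i$, $i\le v$. By (9) and (10),

$$\kappa^{-1/2}\tau^i\|f\|\le|f|\le\kappa^{1/2}\tau^i\|f\|\qquad(f\in\mathcal H_i). \tag{17}$$

### 5.2 A new row preserves positivity

The functional $L$ is known to be positive only on squares from $\mathcal P_v$, whereas $L(w(y)f^2)$ involves higher degrees. We overcome this by showing that multiplication by $y$ acts approximately as the sum of a creation and an annihilation operator.

**Lemma 7** *Let $p=\sum_{j\le R}c_jH_j$, with $|c_j|\le\kappa$, satisfy $\mathbf E\,p(Y)q(Y)^2\ge0$ for $\deg q\le v$. Then w.o.p.*

$$L(p(y)f^2)\ge-\kappa^C\tau\,L(f^2)\qquad\text{for all }f\in\mathcal P_v.$$

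*Proof.* In this proof operators act on $(\mathcal P_v,|\cdot|)$. We write $U\approx U'$ if w.o.p. $U-U'$ has norm $\lesssim\tau$.

Let $X_\gamma$ represent the form $L(fx^\gamma g)$, and let $F_j=\sum_{|\gamma|=j}[a^\gamma]X_\gamma$ represent $L(fH_j(y)g)$. By Lemma 6 and (17), the flattenings of $X$ are $\lesssim1$ for word lengths up to $R$. So w.o.p. the $F_j$ have norm $\lesssim1$.

Define $T_l$ on each $\mathcal H_i$ by

$$T_lf=x_lf-P_i(x_lf).$$

This maps $\mathcal H_i$ into $\mathcal H_{i-1}$ and vanishes on $\mathcal H_0$. For $f\in\mathcal H_i$ we have $\sum_l|T_lf|^2=L(f\sum_lx_lT_lf)$. Applying (9), (4) and (17), and then summing over $i$, we get

$$\Big(\sum_l|T_lf|^2\Big)^{1/2}\lesssim\tau^2|f|\qquad(f\in\mathcal P_v). \tag{18}$$

Put $T=\sum_la(l)T_l$. It consists of the blocks $\mathcal H_i\to\mathcal H_{i-1}$ of $F_1$. Hence its norm is w.o.p. $\lesssim1$, and $T^{v+1}=0$.

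*Step 1: $F_j\approx T^*F_{j-1}+F_{j-1}T$ for $1\le j\le R$.* By (3),

$$F_j-T^*F_{j-1}-F_{j-1}T=\sum_{l,\ |\gamma|=j-1}[a^{l\gamma}]W_{l\gamma}-(j-1)\sum_{|\gamma|=j-2}[a^\gamma](U_\gamma+U_\gamma^*),$$

where

$$W_{l\gamma}=X_{l\gamma}-T_l^*X_\gamma-X_\gamma T_l,\qquad U_\gamma=\sum_lX_{l\gamma}T_l.$$

The last sum is absent for $j=1$. By Lemma 1 it suffices to bound the flattenings of $U$ and $W$.

Those of $U$ are $\lesssim\tau^2$. To see this, apply the bound for $X$ to the families $(f_\alpha)$ and $(T_lg_{\alpha'})_{l,\alpha'}$, and use (18).

Since $W_{l\gamma}$ is self-adjoint, we need only consider splittings that attach $l$ to the first argument. We may also take $f_{l\alpha}\in\mathcal H_i$ and $g_{\alpha'}\in\mathcal H_{i'}$, with both families of norm one for $|\cdot|$. The first two terms of $W$ contribute

$$\sum_{\alpha,\alpha'}L\big(x^\alpha\tilde f_\alpha\,x^{\alpha'}g_{\alpha'}\big),\qquad\tilde f_\alpha=P_i\Big(\sum_lx_lf_{l\alpha}\Big)\in\mathcal O_i.$$

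By Lemma 5 and (4), $\|(\tilde f_\alpha)\|\lesssim\tau\|(f_{l\alpha})\|$. By Lemma 6 and (17), this contribution is $\lesssim\tau$. The contribution of the third term is

$$\lesssim\sum_l\Big(\sum_\alpha|f_{l\alpha}|^2\Big)^{1/2}\Big(\sum_{\alpha'}|T_lg_{\alpha'}|^2\Big)^{1/2}\lesssim\tau^2,$$

by (18). This proves Step 1. As $F_0=I$, induction gives

$$F_j\approx\sum_{u=0}^j\binom juT^{*u}T^{j-u}. \tag{19}$$

*Step 2: an approximate projection.* For $f\in\mathcal P_{v-1}$ we have $F_1f=yf$, and hence $F_2f=F_1^2f-f$. Comparing with (19) gives $TT^*\approx T^*T+I$ on $\mathcal P_{v-1}$.

For $e'<e$, the range of $T^{*e'}T^e$ lies in $\mathcal P_{v-1}$. So we may use this relation $e$ times to obtain

$$T\,T^{*e}T^e\approx T^{*e}T^{e+1}+e\,T^{*(e-1)}T^e\qquad(e\ge1).$$

Define the self-adjoint operator

$$V=\sum_{e=0}^v\frac{(-1)^e}{e!}T^{*e}T^e.$$

The resulting expression for $TV$ telescopes, and $T^{v+1}=0$, so $TV\approx0$. Therefore $V^2\approx V$.

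*Step 3: a sum of squares.* The generating function of the Hermite polynomials gives the identity of formal power series

$$\sum_jc_j(z+z')^j=e^{-zz'}\sum_{u,u'}b_{uu'}z^uz'^{\,u'},\qquad b_{uu'}=\frac{\mathbf E\,p(Y)H_u(Y)H_{u'}(Y)}{u!\,u'!}.$$

Apply the linear map $z^uz'^{\,u'}\mapsto T^{*u}T^{u'}$, which annihilates all but finitely many monomials. By (19) and Step 2,

$$\sum_jc_jF_j\approx\sum_{u,u'\le v}b_{uu'}T^{*u}VT^{u'}\approx\sum_{u,u'\le v}b_{uu'}(VT^u)^*(VT^{u'}).$$

The matrix $(b_{uu'})_{u,u'\le v}$ is positive semidefinite by hypothesis. Hence so is the last operator. □

### 5.3 Proof of Proposition 2

Put $\Delta=L'-L$. Let $\Omega$ be the event on which (16) holds, (5) holds for $\phi$, and Lemma 7 holds for $p=w-2\omega$.

By (4), (5) and (11), the form $M(fg\phi(y))$ on $\mathcal P_s$ has norm $\lesssim\tau^{R+2d+2}$, both on $\Omega$ and in mean square. It is absorbed by each of the bounds below.

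*Part (a).* Lemma 7 and (10) give $L'(f^2)\ge(2\omega-\kappa^C\tau)L(f^2)$ on $\Omega$. This is at least $\omega L(f^2)$ for small $\beta$ and large $m$.

*Part (b).* On $\Omega$, the projections $P_i'$ of $L'$ exist for $i\le v+1$. Put $u_f=P_if-P_i'f\in\mathcal P_{i-1}$. The decomposition $P_if=P_i'f+u_f$ is orthogonal for $L'$. Therefore

$$G_i'-G_i=B-J,\qquad B(f,g)=\Delta(P_if\cdot P_ig),\qquad J(f,g)=L'(u_fu_g).$$

The form $J$ is positive semidefinite, and it vanishes if $i=0$. Moreover,

$$\omega|u_f|^2\le J(f,f)=L'(u_fP_if)=\Delta(u_fP_if). \tag{20}$$

Every $H_j$ occurring in $\phi$ satisfies $2i\le2v+j$. This is automatic for $i\le v$, and it follows from $j\ge r\ge2$ for $i=v+1$. So (16) and Lemma 5 give $\|B\|\lesssim\tau^{2i}$.

Next split $u_f$ into its components in the spaces $\mathcal H_{i'}$, $i'<i$. Then (16) and (17) give $|\Delta(u_fP_if)|\lesssim\tau^i|u_f|\,\|f\|$. With (20) this yields $\|J\|\lesssim\tau^{2i}$, which proves (b).

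*Part (c).* Fix $f\in\mathcal P_s$ with $\|f\|=1$. Let $\Theta_f$ be the norm of the functional $g\mapsto\Delta(gP_if)$ on $\mathcal P_s$. By (3),

$$L\big(g\,P_if\,H_j(y)\big)=\sum_{|\gamma|=j}[a^\gamma]\,G_i(f,x^\gamma g).$$

The coefficients are symmetric in $\gamma$, so the second moment is $j!\sum_\gamma G_i(f,x^\gamma g)^2$. Let $g$ run over an orthonormal basis of $(\mathcal P_s,\|\cdot\|)$. By duality and (4),

$$\sum_g\sum_\gamma G_i(f,x^\gamma g)^2=\sup_{\|(g_\gamma)\|\le1}G_i\Big(f,\sum_\gamma x^\gamma g_\gamma\Big)^2\lesssim\tau^{2j}\Gamma^2.$$

Only degrees $j\ge r$ occur in $\phi$. Hence

$$\mathbf E\,\Theta_f^2\lesssim\tau^{2r}\Gamma^2. \tag{21}$$

The form $B$ is defined for every $a$, and $\|Bf\|\lesssim\Theta_f$. So (21) gives $\|\mathbf EB^2\|\lesssim\tau^{2r}\Gamma^2$. Since $\mathbf EB=0$,

$$\|\mathbf E\,\mathbb I_\Omega B\|\le\mathbf P(\Omega^{\mathsf c})^{1/2}\|\mathbf EB^2\|^{1/2}\lesssim\tau^{2r}\Gamma.$$

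For $i\ge1$, (20) and (10) give on $\Omega$

$$J(f,f)\le\Theta_f\|u_f\|\lesssim\Theta_f\,\tau^{1-i}J(f,f)^{1/2}.$$

By Lemma 5, $\Gamma\lesssim\tau^{2i-2}$. Therefore

$$\|\mathbf E\,\mathbb I_\Omega J\|\lesssim\tau^{2-2i}\tau^{2r}\Gamma^2\lesssim\tau^{2r}\Gamma.$$

Finally, $J^2\preceq\|J\|J$ and $\|J\|\lesssim\Gamma$ on $\Omega$, so $\|\mathbf E\,\mathbb I_\Omega J^2\|\lesssim\tau^{2r}\Gamma^2$. As $(B-J)^2\preceq2B^2+2J^2$, both bounds in (c) follow. □

### 5.4 Proof of Proposition 4

The quantities below have second moments bounded by a power of $m$. Bounds that hold w.o.p. therefore also hold in expectation.

Let $\psi(a)$ list an orthonormal basis, for the Gaussian measure, of the polynomials in $a$ of degree at most $\ell$. Put $\psi_t=\psi(a_t)$. Then

$$q(y_t)=\langle\psi_t,b(x)\rangle,$$

where the coordinates of $b$ lie in $\mathcal P_\ell$, and the sum of their squares equals the constant $\mathbf E\,q(Y)^2$ on the sphere. Hence $|L(b^{\mathrm T}Ub)|\le\|U\|\,\mathbf E\,q(Y)^2$ for every symmetric matrix $U$ and every $L\in\mathcal L$.

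W.o.p. $\|\psi_t\|^2\lesssim m^\ell$ for all $t$. After truncation, Lemma 2 gives

$$\Big\|\sum_t\psi_t\psi_t^{\mathrm T}-nI\Big\|\lesssim m^\ell+\sqrt{nm^\ell}. \tag{22}$$

This proves the assertion for $F=q^2$. The same argument, with $q^2$ in place of $q$, gives

$$\sup_{L\in\mathcal L}\sum_tL(q(y_t)^4)\lesssim n+m^{2\ell}. \tag{23}$$

Now let $F=yq^2$. By symmetrization it suffices to bound the supremum over $\mathcal L$ of

$$\Lambda=\Big|\sum_t\xi_tL\big(y_tq(y_t)^2\big)\Big|,$$

where the $\xi_t$ are new independent $N(0,1)$ variables. We use the Cauchy–Schwarz step customary for tensors of odd order; see, for example, [Barak and Moitra 2016]. Put $f_l=\sum_t\xi_ta_t(l)q(y_t)^2\in\mathcal P_{2\ell}$. Then $\Lambda=|L(\sum_lx_lf_l)|$, so

$$\Lambda^2\le L\Big(\sum_lf_l^2\Big)=\sum_{t,t'}\xi_t\xi_{t'}\langle a_t,a_{t'}\rangle\,L\big(q(y_t)^2q(y_{t'})^2\big).$$

By (23), the terms with $t=t'$ contribute $\lesssim m(n+m^{2\ell})$. The others contribute at most a constant times the norm of

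$$\sum_{t\ne t'}\xi_t\xi_{t'}\langle a_t,a_{t'}\rangle\,(\psi_t\otimes\psi_{t'})(\psi_t\otimes\psi_{t'})^{\mathrm T}.$$

Condition on $A$ and apply Lemma 1 to the vector $\xi$. W.o.p. $|\langle a_t,a_{t'}\rangle|\lesssim\sqrt m$ for all $t\ne t'$. Let $(u_\alpha)$ be a family of norm one indexed by $e$ of the two indices $t,t'$, where $e\in\{0,1,2\}$. By (22) and the bound on $\|\psi_t\|$,

$$\sum_{t,t'}\langle u_\alpha,\psi_t\otimes\psi_{t'}\rangle^2\lesssim m^{\ell e}n^{2-e}.$$

By the Cauchy–Schwarz inequality, every flattening is therefore $\lesssim nm^{\ell+1/2}$.

Since $\ell\ge1$ and $n\ge m^{\ell+1/2}$, the diagonal contribution satisfies the same bound. Thus w.o.p.

$$\sup_{L\in\mathcal L}\frac\Lambda n\lesssim\Big(\frac{m^{\ell+1/2}}n\Big)^{1/2}\le m^{-\varepsilon/2}.$$

As $\beta$ is arbitrary, the proposition follows. □

## References

A. Bandeira, K. Lucca, P. Nizić-Nikolac, R. van Handel: Matrix chaos inequalities and chaos of combinatorial type. Proc. STOC (2025)

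B. Barak, S. Hopkins, J. Kelner, P. Kothari, A. Moitra, A. Potechin: A nearly tight sum-of-squares lower bound for the planted clique problem. SIAM J. Comput. **48**, 687–735 (2019)

B. Barak, A. Moitra: Noisy tensor completion via the sum-of-squares hierarchy. Proc. COLT (2016)

A. Brieden: Geometric optimization problems likely not contained in APX. Discrete Comput. Geom. **28**, 201–209 (2002)

P. Bürgisser, F. Cucker, M. Lotz: Coverage processes on spheres and condition numbers for linear programming. Ann. Probab. **38**, 570–604 (2010)

D. Cheung, F. Cucker: A new condition number for linear programming. Math. Program. **91**, 163–174 (2001)

F. Cucker, M. Wschebor: On the expected condition number of linear programming problems. Numer. Math. **94**, 419–478 (2003)

I. Diakonikolas, D. Kane, A. Stewart: Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. Proc. FOCS (2017)

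I. Diakonikolas, S. Karmalkar, S. Pang, A. Potechin: Sum-of-squares lower bounds for non-Gaussian component analysis. Proc. FOCS (2024)

G. Fazekas, V. Levenshtein: On upper bounds for code distance and covering radius of designs in polynomial metric spaces. J. Combin. Theory Ser. A **70**, 267–288 (1995)

M. Ghosh, F. G. Jeronimo, C. Jones, A. Potechin, G. Rajendran: Sum-of-squares lower bounds for Sherrington–Kirkpatrick via planted affine planes. Proc. FOCS (2020)

U. Haagerup, G. Pisier: Bounded linear operators between C*-algebras. Duke Math. J. **71**, 889–925 (1993)

D. Haussler, E. Welzl: ε-nets and simplex range queries. Discrete Comput. Geom. **2**, 127–151 (1987)

P. Kothari, R. Mori, R. O'Donnell, D. Witmer: Sum of squares lower bounds for refuting any CSP. Proc. STOC (2017)

J. B. Lasserre: Global optimization with polynomials and the problem of moments. SIAM J. Optim. **11**, 796–817 (2001)

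E. Lieb, W. Thirring: Inequalities for the moments of the eigenvalues of the Schrödinger Hamiltonian and their relation to Sobolev inequalities. In: Studies in Mathematical Physics, pp. 269–303. Princeton University Press, 1976

P. Parrilo: Semidefinite programming relaxations for semialgebraic problems. Math. Program. **96**, 293–320 (2003)

J. Renegar: Linear programming, complexity theory and elementary functional analysis. Math. Program. **70**, 279–351 (1995)

J. Tropp: Freedman's inequality for matrix martingales. Electron. Commun. Probab. **16**, 262–270 (2011)
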